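# Minimax Duality for Topographic Mapping of Non-Euclidean Dissimilarity Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural gas (NG) has a cost function in terms of prototypes and a dual cost function in terms of pairwise dissimilarities. Hammer and Hasenfuss proved that the two have the same optimum for Euclidean data. For all other data the prototype cost is unbounded below, and their theorem gives no information. We extend the duality to every signature by minimizing over the positive and maximizing over the negative prototype coordinates. The resulting value equals the dual optimum for all Euclidean data, all metrics, and their sums. For arbitrary nonnegative dissimilarities, the two values differ by a factor of at most $25/24$ in the case of k-means, and this constant is attained. For NG on $m$ points with fixed parameters, the factor is $1+O(m^{-2})$, and this order is optimal. The same technique gives a fully polynomial approximation scheme for pairwise clustering of nonnegative dissimilarities when the numbers of clusters and of positive eigenvalues are fixed, however many eigenvalues are negative.

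**Keywords:** Neural gas, relational clustering, pseudo-Euclidean space, duality, dependent rounding

## 1 Introduction

Prototype methods such as k-means, neural gas [15] and the self-organizing map (SOM) summarize a data set by a few representative vectors. Sequences, graphs and texts, however, are often described only by a matrix $D$ of dissimilarities. Relational clustering handles such data by eliminating the prototypes, which leaves a dual cost function of the assignments alone [9, 11].

Hammer and Hasenfuss [8] developed this approach for topographic maps. They showed that relational NG is batch NG [4] in a pseudo-Euclidean space with $p$ positive and $q$ negative directions. Their duality theorem [8, Theorem 6] states that

$$\inf E_{\mathrm{NG}}\le \min E^\vee_{\mathrm{NG}},\qquad\text{with equality if } q=0 .$$

If $q>0$, as for all eight benchmark sets in [8], the left side is $-\infty$, since the prototypes can escape along a negative direction. A three-point example in [8] shows that confining them to the convex hull of the data does not restore equality.

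Several approaches to non-Euclidean data exist. A constant can be added to the off-diagonal entries until the matrix is Euclidean [17, 20]. This preserves the optimal k-means partitions, but it changes the geometry and the relative costs, and for NG it preserves the cost only approximately [8, Theorem 12]. Patch and Nyström methods address the running time [22]. For metrics, Chang et al. [3] showed that a sequential form of relational k-means converges, using the nonnegativity of the dissimilarity between a point and a cluster mean. For prescribed integer cluster sizes, graph partitioning has exact continuous formulations [1, 7]. Global guarantees for k-means are available in fixed Euclidean dimension [12] and for positive semidefinite kernels [13]. We know of no earlier result which relates the dual optimum to the prototype cost function in the original indefinite space.

Here we replace the infimum by

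$$V=\min_{u}\max_{v}E_{\mathrm{NG}}(u,v),$$

where $u$ and $v$ collect the positive and the negative coordinates of the prototypes. For $q=0$ nothing changes. Our main result, Theorem 5, compares $V$ with the dual optimum $V^\vee$ for every symmetric matrix with zero diagonal. In particular, $V=V^\vee$ for every metric. For every nonnegative matrix,

$$V\le V^\vee\le \tfrac{25}{24}\,V\quad\text{(k-means)},\qquad V\le V^\vee\le \bigl(1+O(m^{-2})\bigr)V\quad\text{(NG)}.$$

The constants do not depend on the spectrum of $D$ or on how badly the triangle inequality fails.

Two ideas are borrowed. Minimizing over the positive and maximizing over the negative part of an indefinite space is the stabilization principle of supervised learning in Kreĭn spaces [14]. Rounding along cycles and paths is the pipage method of Ageev and Sviridenko [1], in the randomized form of Gandhi et al. [6]. We apply it to rankings, and we control the error which arises because the cluster masses in the denominators of the dual cost are neither prescribed nor integral.

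Section 2 recalls the cost functions. Section 3 proves the duality and relates it to fixed points of relational NG. Section 4 derives the approximation scheme, and Section 5 gives the examples which show that the bounds are sharp.

## 2 Neural Gas

Let $x^1,\dots,x^m$ lie in a real vector space with a symmetric bilinear form, and write $d(x,w)=\langle x-w,x-w\rangle$ and $d_{jl}=d(x^j,x^l)$. For $k\ge2$ prototypes $w^1,\dots,w^k$, the NG cost is

$$E_{\mathrm{NG}}(w)=\frac12\sum_{i,j}h_\lambda(k_i(x^j))\,d(x^j,w^i).$$

Here $k_i(x^j)\in\{0,\dots,k-1\}$ is the rank of $w^i$ in the order of increasing dissimilarity from $x^j$. Ties are broken arbitrarily, so that the ranks form a permutation. For $\lambda>0$ the weights are $h_\lambda(r)=e^{-r/\lambda}$. The case $\lambda=0$ is k-means, with $h_0(0)=1$ and $h_0(r)=0$ for $r>0$. The smallest weight is denoted by $\eta=h_\lambda(k-1)$.

Let $\Pi\subset[\eta,1]^k$ be the convex hull of all permutations of $(h_\lambda(0),\dots,h_\lambda(k-1))$. It is a simplex for $\lambda=0$ and a permutahedron for $\lambda>0$. In both cases every edge is parallel to a difference $e_i-e_{i'}$ of unit vectors.

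A *soft assignment* is a $k\times m$ matrix $Y$ whose columns lie in $\Pi$. It is *hard* if all columns are vertices, that is, if $y_{ij}=h_\lambda(k_{ij})$ for a choice of ranks $k_{ij}$. We write $\mathcal Y=\Pi^m$ for the set of soft assignments, $y_i$ for row $i$, and $N_i=\sum_jy_{ij}$ for its *mass*. Define

$$F(Y)=\sum_{i=1}^k f(y_i),\qquad f(y_i)=\frac{y_i^tDy_i}{4N_i},\qquad f(0)=0 .$$

The function $F$ is continuous on $\mathcal Y$, because $|f(y_i)|\le N_i\max|d_{jl}|/4$. On hard assignments it is the dual cost $E^\vee_{\mathrm{NG}}$ of [8], so

$$V^\vee=\min_{Y\text{ hard}}F(Y).$$

The two cost functions are linked by $H(w,Y)=\frac12\sum_{ij}y_{ij}\,d(x^j,w^i)$. This function is linear in $Y$, and the rearrangement inequality gives

$$E_{\mathrm{NG}}(w)=\min_{Y\in\mathcal Y}H(w,Y).\tag{1}$$

Expanding around the means $\bar x^i=\sum_jy_{ij}x^j/N_i$ gives

$$H(w,Y)=F(Y)+\frac12\sum_iN_i\,d(\bar x^i,w^i),\tag{2}$$

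where rows of mass zero are omitted. Relational NG alternates between computing the ranks and moving every prototype to its mean. We call a hard assignment a *fixed point* if its ranks are consistent with the dissimilarities to prototypes which lie at its means. Prototypes of mass zero may be placed freely.

## 3 Dissimilarity Data

From now on, $D$ is any symmetric $m\times m$ matrix with zero diagonal. Let $J=I-\mathbf 1\mathbf 1^t/m$, and let the Gram matrix $G=-\frac12JDJ$ have $p$ positive and $q$ negative eigenvalues. Then there are points $x^j=(a^j,b^j)\in\mathbb R^p\times\mathbb R^q$ with

$$d_{jl}=\|a^j-a^l\|^2-\|b^j-b^l\|^2,$$

see [16]. Prototypes and means are split in the same way, as $w^i=(u^i,v^i)$ and $\bar x^i=(\bar a^i,\bar b^i)$.

### 3.1 General Data

#### Minimax Cost Function

We first identify the minimax value with a soft version of the dual problem.

**Theorem 1** *The minimum and the maximum in $V=\min_u\max_vE_{\mathrm{NG}}(u,v)$ are attained, and*

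$$V=\min_{Y\in\mathcal Y}F(Y).$$

*For every minimizer $Y^*$ of $F$ there is a minimax solution $w^*$ such that $w^{*i}$ is the mean of row $i$ whenever $N_i>0$, and such that $Y^*$ minimizes $H(w^*,\cdot)$.*

**Proof:** Fix $u$, and let $K=(\operatorname{conv}\{b^1,\dots,b^m\})^k$. By (2),

$$\sup_vH(u,v,Y)=\max_{v\in K}H(u,v,Y)=F(Y)+\frac12\sum_iN_i\|u^i-\bar a^i\|^2 .$$

The function $H$ is continuous, concave in $v$ and linear in $Y$. The sets $K$ and $\mathcal Y$ are compact and convex. The minimax theorem [19] and (1) therefore yield

$$\max_{v\in K}E_{\mathrm{NG}}(u,v)=\min_Y\max_{v\in K}H=\min_Y\sup_vH\ge\sup_vE_{\mathrm{NG}}(u,v).$$

So the supremum over $v$ is attained in $K$, and

$$\max_vE_{\mathrm{NG}}(u,v)=\min_{Y\in\mathcal Y}\Bigl(F(Y)+\frac12\sum_iN_i\|u^i-\bar a^i\|^2\Bigr).$$

The right side is at least $F(Y^*)$. It equals $F(Y^*)$ if $u=u^*$ consists of the positive parts of the means of $Y^*$. This proves the first claim.

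Let $v^*$ maximize $E_{\mathrm{NG}}(u^*,\cdot)$. Using the masses and means of $Y^*$, we obtain

$$F(Y^*)=E_{\mathrm{NG}}(u^*,v^*)\le H(u^*,v^*,Y^*)=F(Y^*)-\frac12\sum_iN_i\|v^{*i}-\bar b^i\|^2 .$$

Hence the last sum vanishes and the inequality is an equality. □

Thus $V\le V^\vee$. It remains to turn a soft assignment into a hard one at little cost.

#### Changing a Single Weight

For a probability vector $\alpha$, the dissimilarity between $x^j$ and $\sum_l\alpha_lx^l$ is

$$\operatorname{dist}(j,\alpha)=[D\alpha]_j-\tfrac12\alpha^tD\alpha,$$

see [8, Theorem 1]. We measure how negative it can become by

$$\nu(D)=\max_{j,\alpha}\bigl(-\operatorname{dist}(j,\alpha)\bigr)\ge0 .$$

Clearly $\nu=0$ for $q=0$. If $d_{ll'}\le d_{lj}+d_{jl'}+\sigma$ for all triples, then averaging with the weights $\alpha_l\alpha_{l'}$ gives $\nu\le\sigma/2$. In particular, $\nu=0$ if the entries of $D$ form a metric, as observed for cluster means in [3]. Since $\nu$ is subadditive, it also vanishes on sums of Euclidean and metric matrices.

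**Theorem 2** *Fix all entries of a row $y\in[\eta,1]^m$ except entry $j$. Let $M$ be their sum, and let $\varphi(t)$ be the value of $f$ when entry $j$ equals $t$. If $M=0$, then $\varphi\equiv0$. If $M>0$, the following holds for every random variable $T\in[\eta,1]$ with mean $t$.*

*(a) We have $\mathbb E\varphi(T)\le\varphi(t)+\dfrac\nu2\cdot\dfrac t{M+1}$. If $\nu=0$, then $\varphi$ is concave.*

*(b) If all entries of $D$ are nonnegative, then $\mathbb E\varphi(T)\le(1+\gamma)\varphi(t)$, where*

$$\gamma=\frac{(t-\eta)(1-t)}{(M+\eta)(M+1)}\le\frac{(1-\eta)^2}{4(M+\eta)(M+1)} .$$

*If, in addition, only one of the fixed entries is nonzero, then $\mathbb E\varphi(T)\le\varphi(t)$.*

**Proof:** Put $A=\sum_{l,l'\ne j}y_ly_{l'}d_{ll'}$ and $B=\sum_{l\ne j}y_ld_{jl}$. Since $d_{jj}=0$, we have $\varphi\equiv0$ for $M=0$, and otherwise

$$4\varphi(t)=\frac{A+2Bt}{M+t}=2B+\frac{A-2BM}{M+t}.\tag{3}$$

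The convex function $1/(M+t)$ lies below its chord over $[\eta,1]$. As in the Kantorovich inequality, this gives

$$\frac1{M+t}\le\mathbb E\frac1{M+T}\le\frac{M+1+\eta-t}{(M+\eta)(M+1)}=\frac{1+\gamma}{M+t}.$$

Consequently,

$$\mathbb E\varphi(T)-\varphi(t)\le\gamma\,\frac{\max\{A-2BM,\,0\}}{4(M+t)}.\tag{4}$$

For (a), let $\alpha_l=y_l/M$ for $l\neq j$ and $\alpha_j=0$. Then

$$A-2BM=-2M^2\operatorname{dist}(j,\alpha)\le2M^2\nu .$$

The bound follows from (4) and $\gamma M^2/(M+t)\le t/(M+1)$. Concavity for $\nu=0$ follows from (3).

For (b), we have $A,B\ge0$, so the numerator in (4) is at most $A+2Bt$. If only one fixed entry is nonzero, then $A=0$ and the numerator vanishes. □

Although $m$ columns have to be rounded, the total loss has a bound which is independent of $m$.

**Theorem 3** *For every soft assignment $Y$ there is a hard assignment $\tilde Y$ with $F(\tilde Y)\le F(Y)+k\nu/2$.*

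**Proof:** For $j=1,\dots,m$ in turn, replace column $j$ by a random vertex of $\Pi$ whose mean is that column. Make these choices independently. By Theorem 2(a), step $j$ increases the expected cost of row $i$ by at most

$$\frac\nu2\,\mathbb E\,\frac{y_{ij}}{1+\sum_{l<j}\tilde y_{il}+\sum_{l>j}y_{il}}
\;\le\;\frac\nu2\,\mathbb E\,\frac{\tilde y_{ij}}{1+\sum_{l\ne j}\tilde y_{il}}
\;\le\;\frac\nu2\,\mathbb E\,\frac{\tilde y_{ij}}{\max\{1,\sum_l\tilde y_{il}\}} .$$

The first inequality uses Jensen's inequality for the columns $l>j$ and the independence of column $j$. The second uses $\tilde y_{ij}\le1$. The sum over $j$ is at most $\nu/2$. Hence $\mathbb EF(\tilde Y)\le F(Y)+k\nu/2$. □

### 3.2 Nonnegative Data

We now assume that all entries of $D$ are nonnegative, written $D\ge0$. No triangle inequality is assumed, and $\nu$ can be much larger than $V$. A relative bound requires that the columns be rounded together, in such a way that each row suffers the loss of Theorem 2(b) only once.

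#### Rounding of Rankings

For a soft assignment $Y$, let $L_j$ be the direction space of the smallest face of $\Pi$ which contains column $j$. We call entry $(i,j)$ *free* if some vector in $L_j$ has a nonzero $i$th coordinate. For $\lambda=0$, this means $0<y_{ij}<1$.

The direction space of a face is spanned by its edge directions. Hence $L_j$ has a basis of vectors of the form $e_i-e_{i'}$. Choose such a basis for every $j$. The multigraph $\Gamma(Y)$ has the vertices $1,\dots,k$, and it has an edge $ii'$ with label $j$ for every basis vector $e_i-e_{i'}$ of $L_j$. The assignment is hard exactly if $\Gamma(Y)$ has no edges. A row with two free entries is a vertex of degree at least two.

Consider a simple path or cycle $i_0,i_1,\dots,i_r$ in $\Gamma(Y)$ with edge labels $j_1,\dots,j_r$. Two parallel edges count as a cycle. We associate with it the direction

$$Z=\sum_{s=1}^r(e_{i_{s-1}}-e_{i_s})\,e_{j_s}^t .$$

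Column $j$ of $Z$ lies in $L_j$. Moreover $Z\neq0$, because edges with the same label are linearly independent. Therefore $\{s:Y+sZ\in\mathcal Y\}$ is an interval $[-s_-,s_+]$ with $s_\pm>0$. At both endpoints, $\sum_j\dim L_j$ is smaller than at $Y$.

Unless $i$ is an end vertex of a path, row $z_i$ of $Z$ is zero or has the form $e_j-e_{j'}$. Then the mass $N_i$ does not depend on $s$, and $z_i^tDz_i$ is $0$ or $-2d_{jj'}\le0$. Thus

$$s\mapsto f(y_i+sz_i)\ \text{ is concave unless $i$ is an end vertex of a path.}\tag{5}$$

> **Algorithm 1: Rounding of rankings**
>
> **input** a soft assignment $Y$;
>
> **while** $\Gamma(Y)$ has an edge **do**
>
> 1. choose a cycle if there is one, and otherwise a path between two leaves;
> 2. compute its direction $Z$ and the interval $[-s_-,s_+]$;
> 3. set $Y:=Y+s_+Z$ with probability $s_-/(s_-+s_+)$, and $Y:=Y-s_-Z$ otherwise;
>
> **return** $Y$.

The algorithm stops after at most $m(k-1)$ steps and never changes a column which is already a vertex. Define

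$$\kappa=\frac{25}{24}\quad\text{for }\lambda=0,\qquad\qquad\kappa=1+\frac{(e^{(k-1)/\lambda}-1)^2}{4m^2}\quad\text{for }\lambda>0 .$$

**Theorem 4** *Let $D\ge0$. The output $\tilde Y$ of Algorithm 1 satisfies $\mathbb Ef(\tilde y_i)\le\kappa f(y_i)$ for every row $i$. If $N_i\ge n>1$, then $\kappa$ can be replaced by $1+\frac1{4n(n-1)}$, for every $\lambda\ge0$.*

**Proof:** Fix $i$, and split the run at the first time at which row $i$ has at most one free entry. Call the row at that time $y_i'$.

Before that time, vertex $i$ has degree at least two and is never an end vertex of the chosen path. Every step has mean zero. By (5) and Jensen's inequality, $\mathbb Ef(y_i')\le f(y_i)$. Moreover, $y_i'$ still has the original mass $N_i$.

The faces only shrink, so an entry which is not free never changes again. Condition on the run up to the splitting time. If $y_i'$ has no free entry, then $\tilde y_i=y_i'$. Otherwise, let $t$ be the value of the free entry and $M=N_i-t$. Its final value lies in $[\eta,1]$ and has conditional mean $t$, while all other entries stay fixed. So Theorem 2(b) applies, and we only have to bound $\gamma$.

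- For $\lambda=0$, the fixed entries are $0$ or $1$, so $M$ is an integer. If $M\le1$, there is no loss. If $M\ge2$, then $\gamma\le1/(4\cdot2\cdot3)=1/24$.
- For $\lambda>0$, we have $M+1\ge M+\eta\ge m\eta$. Hence $\gamma\le(1/\eta-1)^2/(4m^2)$.
- If $N_i\ge n>1$, then $M+\eta\ge n-1$ and $M+1\ge n$. Hence $\gamma\le1/(4n(n-1))$.

Since $f\ge0$, taking expectations proves the claims. □

#### Duality

We can now state the main result.

**Theorem 5** *Let $D$ be a symmetric matrix with zero diagonal and arbitrary signature. Let $k\ge2$ and $\lambda\ge0$, and put $V=\min_u\max_vE_{\mathrm{NG}}(u,v)$ and $V^\vee=\min E^\vee_{\mathrm{NG}}$.*

*(a) We always have*

$$V\le V^\vee\le V+\frac k2\,\nu(D).$$

*In particular, $V=V^\vee$ if $D$ is squared Euclidean, a metric, or a sum of such matrices.*

*(b) If $D\ge0$ and $\lambda=0$, then*

$$V\le V^\vee\le\frac{25}{24}\,V .$$

*(c) If $D\ge0$ and $\lambda>0$, then*

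$$V\le V^\vee\le\Bigl(1+\frac{(e^{(k-1)/\lambda}-1)^2}{4m^2}\Bigr)V .$$

*(d) If $D\ge0$ and some minimizer of $F$ on $\mathcal Y$ has all masses at least $n>1$, then $V^\vee\le\bigl(1+\frac1{4n(n-1)}\bigr)V$.*

**Proof:** By Theorem 1, $V=F(Y^*)\le V^\vee$ for any minimizer $Y^*$ of $F$ on $\mathcal Y$. Apply Theorem 3 to $Y^*$ for (a), and Theorem 4 for the other parts. □

For $q=0$ there is nothing to maximize, and (a) is the equality in [8, Theorem 6]. The extension to sums covers, for example, the supervised relational NG of [8] applied to edit distances.

#### Fixed Points

For Euclidean data, optima of the dual cost are fixed points of relational NG [8, Theorem 7]. This also extends.

**Theorem 6**

*(a) If $\nu=0$, every global optimum of $E^\vee_{\mathrm{NG}}$ is a fixed point whose prototypes can be chosen to solve the minimax problem.*

*(b) If $\nu=0$ and $\lambda>0$, every hard assignment which cannot be improved by exchanging two ranks of one data point is a fixed point.*

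*(c) If $D\ge0$, the minimizer $Y^*$ in Theorem 1 can be chosen such that all but at most $k-1$ columns are vertices of $\Pi$.*

**Proof:** (a) By Theorem 5(a), the assignment minimizes $F$ on $\mathcal Y$. Now apply Theorem 1.

(b) Differentiation gives $\partial F/\partial y_{ij}=\frac12d(x^j,\bar x^i)$. If $Y$ is not a fixed point, there are $i,i',j$ with $y_{ij}>y_{i'j}$ and $d(x^j,\bar x^i)>d(x^j,\bar x^{i'})$. Along the segment which exchanges these two entries, $F$ has a negative initial derivative. It is concave there by Theorem 2(a). So the exchange decreases $F$.

(c) Choose a minimizer for which $\sum_j\dim L_j$ is smallest. If $\Gamma$ had a cycle, then by (5) one endpoint of the associated interval would be a minimizer with a smaller sum. Hence $\Gamma$ is a forest and has at most $k-1$ edges. □

Thus, for every nonnegative matrix, some minimax solution satisfies the fixed point equations of relational NG, provided that at most $k-1$ points may be shared among tied rankings.

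#### Self-Organizing Maps

The SOM cost function of Heskes [10] also has the form (1). For a lattice distance $\mathrm{nd}$, the polytope $\Pi$ is replaced by the convex hull of the $k$ profiles $g^c=(h_\lambda(\mathrm{nd}(c,i)))_{i}$, where $c=1,\dots,k$. A hard assignment selects one profile for each point. Let $\lambda>0$, and let $\eta$ be the smallest entry of any profile.

**Theorem 7** *For the SOM, $V\le V^\vee\le V+k\nu/2$. If $D\ge0$, then*

$$V^\vee\le\Bigl(1+\frac{(1/\eta-1)^2}{4m^2}\Bigr)^{k(k-1)/2}V .$$

**Proof:** Theorems 1–3 use only (1), (2) and the fact that the columns are mixtures of finitely many profiles in $[\eta,1]^k$. This gives the first claim.

For the second, write the columns of a minimizer of $F$ as mixtures of profiles. Choose the minimizer and the mixtures such that the total number of positive coefficients is smallest. Suppose that two columns $j\ne j'$ both use $g^c$ and $g^{c'}$, where $c\ne c'$. Shift weight $s$ from $c'$ to $c$ in column $j$, and from $c$ to $c'$ in column $j'$. Every row changes by a multiple of $e_j-e_{j'}$, so $F$ is concave in $s$. We can therefore remove a coefficient without increasing $F$, a contradiction.

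Hence at most $k(k-1)/2$ columns are proper mixtures. Round them one after another. By Theorem 2(b) and $M+\eta\ge m\eta$, each costs a factor of at most $1+(1/\eta-1)^2/(4m^2)$ in expectation. □

## 4 Global Optimization

In the minimax problem, the negative coordinates enter only through a concave maximization. This suggests that the difficulty of clustering is governed by $p$ alone. We now prove such a statement for nonnegative data.

We use the following result of Vavasis [21], which Del Pia [5] established in the Turing model. Let $\psi$ be a rational quadratic function whose Hessian has at most a fixed number of negative eigenvalues, and let $Q$ be a nonempty rational polytope. Then a point $y\in Q$ with

$$\psi(y)-\min_Q\psi\le\delta\,\bigl(\max_Q\psi-\min_Q\psi\bigr)\tag{6}$$

can be found in time polynomial in the input size and $1/\delta$.

The range of $F$ can be exponentially larger than its minimum, so (6) does not yet give a relative guarantee. We first confine each cluster to a set of small diameter, where the *diameter* of a set of indices is the largest dissimilarity within it. The construction uses simplices of maximum volume, as in the barycentric spanners of [2].

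**Theorem 8** *Fix $p$. Given a rational matrix $D\ge0$ whose Gram matrix has at most $p$ positive eigenvalues, and a rational $\tau\ge0$, one can list in polynomial time at most $m^{p+1}$ sets of diameter at most $c_p\tau$, where $c_p=2(p+1)(p+2)$, such that every set of diameter at most $\tau$ is contained in one of them.*

**Proof:** Diagonalize $G$ by a rational congruence, and let $a^j$ consist of the coordinates of point $j$ which belong to the positive diagonal entries. For every vector $z$,

$$\sum_jz_j=0\ \text{ and }\ \sum_jz_ja^j=0\quad\Longrightarrow\quad z^tDz=-2z^tGz\ge0 .\tag{7}$$

Consider every nonempty set $W$ of diameter at most $\tau$ for which the points $a^l$, $l\in W$, are affinely independent. Such a set has at most $p+1$ elements. List the set $U(W)$ of all $j$ such that $d_{jl}\le\tau$ for all $l\in W$ and

$$a^j=\sum_{l\in W}\beta_{jl}\,a^l\quad\text{with}\quad\sum_{l\in W}\beta_{jl}=1,\quad|\beta_{jl}|\le1 .$$

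Let $C\neq\emptyset$ have diameter at most $\tau$. Choose $W\subset C$ which spans a simplex of maximum volume in the affine hull of $\{a^j:j\in C\}$. For $j\in C$, Cramer's rule expresses $|\beta_{jl}|$ as the volume of another such simplex divided by this maximum. Hence $C\subset U(W)$.

Now let $j,j'\in U(W)$ and $g=\sum_{l\in W}(\beta_{jl}-\beta_{j'l})e_l$, so that $\|g\|_1\le2(p+1)$. Applying (7) to $z=e_j-e_{j'}-g$ gives

$$2d_{jj'}\le g^tDg-2(e_j-e_{j'})^tDg\le\tau\|g\|_1^2+2\tau\|g\|_1\le2c_p\tau .\qquad\square$$

**Theorem 9** *Fix $k$ and $p$. Let $D\ge0$ be rational, and let its Gram matrix have at most $p$ positive and any number of negative eigenvalues. Let $0<\varepsilon<1$.*

*(a) For $\lambda=0$, a partition of cost at most $(1+\varepsilon)V^\vee$ can be computed in time polynomial in the input size and $1/\varepsilon$. For integer $D$, an optimal partition can be computed in time polynomial in $m$ and the largest entry $d_{\max}$.*

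*(b) For fixed $\lambda>0$ with $e^{-1/\lambda}$ rational, a hard assignment of cost at most $(1+\varepsilon)\kappa V^\vee$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof:** We begin with two observations. First,

$$y_i^tDy_i=-2y_i^tGy_i+2N_i\sum_jG_{jj}y_{ij}.$$

For prescribed masses, $F$ therefore agrees with a quadratic function whose Hessian has at most $kp$ negative eigenvalues. So (6) applies.

Second, as long as $\Gamma(Y)$ has a cycle, we can move to the better endpoint of the associated interval. By (5), this keeps all masses and does not increase $F$. After at most $m(k-1)$ steps, $\Gamma$ is a forest. The facets of $\Pi$ have normals with entries $0,1$, and $Z$ has entries $0,\pm1$. Each step therefore multiplies a common denominator of the entries and weights by at most $k$, and the procedure takes polynomial time.

(a) Fix an optimal partition, and let $\tau$ be the largest diameter of its clusters. Then $V^\vee\ge\tau/(2m)$. Enumerate all possibilities for $\tau$, for the cluster sizes $n_i$, and for sets $U_i$ from Theorem 8 which contain the clusters. There are polynomially many choices. For each choice, consider

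$$Q=\{Y\in\mathcal Y:\ N_i=n_i\text{ for all }i,\ \ y_{ij}=0\text{ whenever }j\notin U_i\},$$

and discard the choice if $Q$ is empty. For the correct choice, $Q$ contains the optimal partition, and on $Q$ we have

$$0\le F\le c_p\tau m/4\le c_pm^2V^\vee/2 .$$

With $\delta=\varepsilon/(c_pm^2)$, (6) yields $Y\in Q$ with $F(Y)\le(1+\varepsilon)V^\vee$. Remove all cycles. A leaf of the remaining forest would be a row with exactly one nonintegral entry, which is impossible because the masses are integers. So the result is hard. We return the best result over all choices.

For integer $D\neq0$, the cost of a partition is an integer divided by twice the product of its nonzero cluster sizes. Distinct costs thus differ by at least $1/(2m^{2k})$. Since $V^\vee\le md_{\max}/4$, the choice $\varepsilon=1/(m^{2k+1}d_{\max})$ gives an optimal partition.

(b) Enumerate how often each prototype receives each rank. There are at most $(m+1)^{k^2}$ choices, and one of them gives the masses of an optimal hard assignment. With $S=\sum_{j,l}d_{jl}$, all values of $F$ on $\mathcal Y$ lie between $k\eta^2S/(4m)$ and $kS/(4m\eta)$. Hence (6) with $\delta=\varepsilon\eta^3$ yields $F(Y)\le(1+\varepsilon)V^\vee$ for the correct masses.

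After all cycles are removed, at most $k-1$ columns are not vertices. Try all rankings for these columns. By Theorem 4, one of the results costs at most $\kappa F(Y)$. □

The bound on $p$ cannot be dropped unless P = NP. Indeed, if $D$ is the adjacency matrix of a graph, $k=3$ and $\lambda=0$, then $V^\vee=0$ exactly if the graph is 3-colorable. Nonnegativity is needed for the exact algorithm as well.

**Theorem 10** *If negative entries are allowed, computing $V^\vee$ is NP-hard for $k=2$, $\lambda=0$, $p\le1$ and integer entries of polynomial magnitude.*

**Proof:** Given a list of quadruples of variables $\sigma_l\in\{\pm1\}$, it is NP-complete to decide whether all quadruples can simultaneously have sum zero. This is a case of Schaefer's theorem [18]. Let the vector $c^l$ count the occurrences of variable $l$ in each quadruple. The question is then whether $\sum_l\sigma_lc^l=0$ has a solution.

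In a space with one positive coordinate, take the points $(0,2c^l)$ and the two points $(\pm1,-\sum_lc^l)$. Their sum is zero. For a partition into two nonempty clusters, let $s$ be the sum of the first cluster. The partition costs

$$\frac12\sum_j\langle x^j,x^j\rangle-\frac12\Bigl(\frac1{N_1}+\frac1{N_2}\Bigr)\langle s,s\rangle ,$$

where the first term is the cost of a single cluster.

If the two additional points lie in the same cluster, then $\langle s,s\rangle\le0$. Otherwise $\langle s,s\rangle=1-\|\sum_l\sigma_lc^l\|^2$, where $\sigma$ encodes the partition. Hence $V^\vee$ is below the cost of a single cluster exactly if the instance has a solution. □

## 5 Examples

Each of the following examples contains a point $z$ which lowers the cost of two clusters and is best shared between them.

**Theorem 11**

*(a) For $\lambda=0$ and every $k\ge2$, there is a matrix $D\ge0$ with $V^\vee=\frac{25}{24}V>0$.*

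*(b) For every $\varepsilon>0$, there is a matrix with all off-diagonal entries in $[1,2+2\varepsilon]$ such that $V<V^\vee$ for $k=2$ and $\lambda=0$.*

*(c) For every $k\ge2$ and $\lambda>0$, there is $c>0$ such that, for all large odd $m$, some matrix $D\ge0$ with $p=q=1$ has $V^\vee\ge(1+c/m^2)V>0$.*

*(d) For $k=4$, there is a matrix $D\ge0$ with $V^\vee/V\to\infty$ as $\lambda\downarrow0$.*

**Proof:** (a) Take $k$ groups of $n\ge2$ points and one further point $z$. Distinct points within group 1, and within group 2, have dissimilarity $1$. Within every other group the dissimilarity is $0$. The point $z$ has dissimilarity $0$ from groups 1 and 2. All remaining entries equal a large number $L$.

A cluster which contains a pair at dissimilarity $L$ costs at least $L/(2m)$. For large $L$, an optimal partition therefore consists of the $k$ groups, with $z$ added to group 1 or 2. Let $Y$ be the soft assignment which instead shares $z$ equally between these two groups. Then

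$$V^\vee=\frac{n(n-1)}4\Bigl(\frac1n+\frac1{n+1}\Bigr),\qquad F(Y)=\frac{n(n-1)}4\cdot\frac2{n+1/2},$$

and so

$$\frac{V^\vee}{F(Y)}=1+\frac1{4n(n+1)}.\tag{8}$$

For $n=2$ this is $25/24$. Since $V\le F(Y)$, Theorem 5(b) gives equality.

(b) Take two groups of $n>3(1+\varepsilon)/\varepsilon$ points and a point $z$. The dissimilarity is $2+\varepsilon$ within a group, $2+2\varepsilon$ between the groups, and $1$ between $z$ and every other point. Suppose that cluster $i$ contains $\alpha_i$ and $\beta_i$ points of the two groups, and that $z$ lies in cluster 1. Summing over the nonempty clusters, we find

$$4F\ge(2+\varepsilon)(m-2)-2(1+\varepsilon)+\frac{2(1+\varepsilon)}{N_1}+2\varepsilon\sum_i\frac{\alpha_i\beta_i}{N_i},$$

with equality if both clusters are nonempty.

If a cluster meets both groups, the last term is at least $2\varepsilon/3$. If the groups are separated, the last two terms add up to $2(1+\varepsilon)/(n+1)<2\varepsilon/3$. So an optimal partition separates the groups. It costs $\varphi(0)+\varphi(1)$, where $\varphi$ is given by (3) with $M=B=n$ and $A=(2+\varepsilon)n(n-1)$. Here $A-2BM=n(\varepsilon n-2-\varepsilon)>0$, so $\varphi$ is strictly convex. Hence $V\le2\varphi(1/2)<V^\vee$.

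(c) In the plane with $p=q=1$, take $n$ copies of $(\frac12,\frac12)$, $n$ copies of $(-\frac12,\frac12)$, and $z=(0,0)$. The dissimilarity between the two groups is $1$, and all other dissimilarities vanish. Let $\alpha,\beta\in\Pi$ be the average columns of the two groups, and let $t$ be the column of $z$. Then

$$F=\frac n2\,\Psi_{t/n}(\alpha,\beta),\qquad\text{where}\quad\Psi_s(\alpha,\beta)=\sum_i\frac{\alpha_i\beta_i}{\alpha_i+\beta_i+s_i}.$$

We first determine the minimizers of $\Psi_0$ on $\Pi\times\Pi$. The function $xy/(x+y)$ is concave for $x,y>0$ and has a positive mixed derivative. By concavity, the minimizers form a union of faces. By the sign of the mixed derivative, the minimizing vertices are exactly the oppositely ordered pairs $(\alpha,\beta)$. Call this set $R$. An edge of $\Pi\times\Pi$ keeps one factor fixed, so it cannot join two elements of $R$. Hence $R$ is the set of all minimizers.

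Next, there is $c_0>0$ such that $\Psi_0-\min\Psi_0$ is at least $c_0$ times the distance from $R$. To see this, take a small ball around each point of $R$, within which the polytope coincides with a cone. On the boundaries of these balls and outside them, the bound holds by compactness. It extends to their interiors by concavity along rays.

All coordinates are at least $\eta>0$, so $\Psi_{t/n}-\Psi_0$ has Lipschitz constant $O(1/n)$, uniformly in $t$. For large $n$, every optimal hard assignment therefore has $(\alpha,\beta)\in R$.

Such an assignment has two rows with $\{\alpha_i,\beta_i\}=\{1,\eta\}$. As a function of the weight $t_i$, each of them costs

$$\frac{n^2\eta}{2\,(n(1+\eta)+t_i)},$$

and the second derivative of this function is of order $1/n$. The two weights are distinct values of $h_\lambda$. Replacing both by their average keeps $t$ in $\Pi$ and lowers $F$ by $\Omega(1/n)$. Since $0<V\le V^\vee=O(n)$ and $m=2n+1$, the claim follows.

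(d) Take the data of (c) with $n=1$, and put $\theta=e^{-1/\lambda}$. Consider a hard assignment. If $\alpha$ and $\beta$ are not oppositely ordered, their ranks add up to at most $2$ in some row, which then costs at least $\theta^2/6$. If they are oppositely ordered, two rows have $\{\alpha_i,\beta_i\}=\{\theta,\theta^2\}$. One of these has $t_i\le\theta$ and again costs at least $\theta^2/6$. Thus $V^\vee\ge\theta^2/6$.

On the other hand, take oppositely ordered $\alpha,\beta$, and let $t$ be the barycenter of $\Pi$. Then $\alpha_i\beta_i=\theta^3$ and $t_i\ge1/4$ for all $i$, so $V\le8\theta^3$. □

Every symmetric matrix with zero diagonal and off-diagonal entries in $[1,2]$ is a metric. By (b), exact duality can therefore fail under an arbitrarily small violation of the triangle inequality, and it can fail for squares of metrics. By (d), the bound in Theorem 5(c) has to depend on $\lambda$. Equation (8) shows that the mass-dependent loss in Theorem 4 has the correct leading term $1/(4n^2)$.

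## 6 Discussion

The dual cost of relational clustering describes a prototype problem in every signature, provided that the prototypes minimize in the positive and maximize in the negative directions. The correspondence is exact on a cone which contains all Euclidean data and all metrics. For general nonnegative data, the worst ratio is exactly $25/24$ for k-means, and it exceeds one by a term of order $m^{-2}$ for NG with fixed parameters. No correction of the dissimilarity matrix is involved.

These results concern optima and fixed points. They do not make the batch iteration converge, and the cycle in [8, Theorem 11] remains. The degree of the polynomial in Theorem 9 grows with $k$ and $p$, so that scheme is mainly of theoretical interest. We have not determined the best constant in the additive bound of Theorem 5(a), or the best dependence on $k$ and $\lambda$ in Theorem 5(c).

## References

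[1] A.A. Ageev and M.I. Sviridenko (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization* 8:307-328.

[2] B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74:97-114.

[3] C.-S. Chang, W. Liao, Y.-S. Chen, and L.-H. Liou (2016). A mathematical theory for clustering in metric spaces. *IEEE Transactions on Network Science and Engineering* 3:2-16. arXiv:1509.07755.

[4] M. Cottrell, B. Hammer, A. Hasenfuss, and T. Villmann (2006). Batch and median neural gas. *Neural Networks* 19:762-771.

[5] A. Del Pia (2026). Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386.

[6] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53:324-360.

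[7] W.W. Hager and Y. Krylyuk (2002). Multiset graph partitioning. *Mathematical Methods of Operations Research* 55:1-10.

[8] B. Hammer and A. Hasenfuss (2010). *Topographic mapping of large dissimilarity data sets.* Technical Report IfI-10-01, Clausthal University of Technology.

[9] R.J. Hathaway, J.W. Davenport, and J.C. Bezdek (1989). Relational duals of the c-means clustering algorithms. *Pattern Recognition* 22:205-212.

[10] T. Heskes (2001). Self-organizing maps, vector quantization, and mixture modeling. *IEEE Transactions on Neural Networks* 12:1299-1305.

[11] T. Hofmann and J.M. Buhmann (1997). Pairwise data clustering by deterministic annealing. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 19:1-14.

[12] M. Inaba, N. Katoh, and H. Imai (1994). Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proceedings of the 10th Symposium on Computational Geometry*, 332-339.

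[13] S.H.-C. Jiang, R. Krauthgamer, J. Lou, and Y. Zhang (2021). Coresets for kernel clustering. arXiv:2110.02898.

[14] G. Loosli, S. Canu, and C.S. Ong (2016). Learning SVM in Kreĭn spaces. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 38:1204-1216.

[15] T. Martinetz, S.G. Berkovich, and K.J. Schulten (1993). 'Neural-gas' network for vector quantization and its application to time-series prediction. *IEEE Transactions on Neural Networks* 4:558-569.

[16] E. Pekalska and R.P.W. Duin (2005). *The Dissimilarity Representation for Pattern Recognition.* World Scientific.

[17] V. Roth, J. Laub, M. Kawanabe, and J.M. Buhmann (2003). Optimal cluster preserving embedding of nonmetric proximity data. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25:1540-1551.

[18] T.J. Schaefer (1978). The complexity of satisfiability problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, 216-226.

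[19] M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8:171-176.

[20] B. Szalkai (2013). An implementation of the relational k-means algorithm. arXiv:1304.6899.

[21] S.A. Vavasis (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57:279-311.

[22] X. Zhu, A. Gisbrecht, F.-M. Schleif, and B. Hammer (2012). Approximation techniques for clustering dissimilarity data. *Neurocomputing* 90:72-84.
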